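\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\bb}[1]{\underline{\boldsymbol{#1}}}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ma}{M_{\bv\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{A Short Proof of Existence, Uniqueness and Maximality\\ for Multi-Dimensional HITS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Arrigo and Tudisco on Multi-Dimensional HITS. For a nonzero nonnegative adjacency tensor, and positive exponents whose homogeneity matrix has spectral radius below one, the theorem says that exactly one normalized eigenvector is positive on the active components and zero elsewhere. It also says that this eigenvector maximizes a weighted product of eigenvalue moduli over all normalized eigenvectors. We transfer the scores to the edges of the network. The five coupled equations then become one equation for an order-preserving map that is homogeneous of degree less than one. A bounded increasing sequence gives existence, and a single ratio gives both maximality and uniqueness. No projective metric, fixed point theorem or Perron--Frobenius theory is used.
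\end{abstract}

\section{Introduction}\label{sec:introduction}
Many methods for ranking the items of a dataset rest on mutual reinforcement: an item is important when it is linked to important items. Kleinberg's HITS algorithm \cite{K99} applies this rule to the two ends of a directed link. Links often have more than two ends. A citation, for instance, involves two authors, two journals and a year. The \emph{Multi-Dimensional HITS} (MD-HITS) model of Arrigo and Tudisco \cite{AT} scores all five at once, and damps the five updates with exponents $\alpha_1,\dots,\alpha_5>0$.

Their main theorem \cite[\S2.3]{AT} assumes that the network has an edge and that a matrix $\Ma$ formed from the exponents has spectral radius $\rho(\Ma)<1$. It asserts that the normalized scores with the natural zero pattern exist, are unique, and have a maximal eigenvalue, however disconnected the network may be. The proof takes the Perron vector of $\Ma$, uses it to combine five Hilbert metrics, quotes the completeness of the resulting space, establishes a contraction estimate, and applies Banach's theorem. For maximality it refers to the Collatz--Wielandt theory of multi-homogeneous maps \cite[Thm.~4.1]{GTH17}.

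Here we prove all three assertions, for the same range of exponents, without these tools. We give each edge its weight times the product of the scores of its ends. However the five score vectors are rescaled, the edge scores change by one common factor, so on the edges the problem is homogeneous in the ordinary sense. Its degree is
\[
\theta=\sum_s\frac{\alpha_s}{1+\alpha_s},
\]
which the hypothesis forces to be less than one. The weighted product in the maximality statement becomes the ordinary, scalar eigenvalue of the edge problem, with the explicit weights $\beta_s=1/(1+\alpha_s)$.

Earlier proofs and the ideas we borrow are discussed in \S\ref{sec:related-work}. The notation is in \S\ref{sec:mdhits}, and the whole proof is in \S\ref{sec:edges} and \S\ref{sec:main}. Two supplements follow, on which the proof does not depend: \S\ref{sec:weights} treats other weights and unnormalized eigenvectors, and \S\ref{sec:algorithm} recovers the convergence of the MD-HITS algorithm.

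\subsection{Related work}\label{sec:related-work}
The argument of \cite{AT} specializes the contraction principle of Gautier, Tudisco and Hein \cite{GTH17,GTH19a}, which is applied to tensors in \cite{GTH19b}. The principle can also be run in a weighted Thompson metric \cite[Lemma~3.2]{GTH19a}. In logarithmic coordinates it then becomes a case of Perov's matrix version of Banach's theorem; see \cite[\S2]{CK} for a recent account of the latter. These arguments cover more general maps than ours. They carry one distance for each score vector and combine the distances through a matrix. Maximality is a separate step, because it concerns eigenvectors with additional zeros, which lie outside the metric space.

Friedland, Gaubert and Han \cite{FGH} and Gautier and Hein \cite{GH} reduce tensor singular vector problems to a single homogeneous map acting on concatenated score vectors. As explained in \cite[\S2.1]{GTH19a} and \cite[\S3]{GTH19b}, those reductions need stronger conditions on the exponents. The reduction to the edges loses none of the range $\rho(\Ma)<1$.

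The closest precedent for our change of variables is the normal labeling method of Lu and Man \cite{LM}, as extended by Liu and Lu \cite{LL1}. Equation (2.3) of \cite{LL1} is the analogue of our edge equation for unweighted uniform hypergraphs with a single exponent. There it is derived from Nikiforov's existence and uniqueness theorem, quoted as \cite[Thm.~2.1]{LL1}, and is used to compute and bound $p$-spectral radii. We go the other way and solve the edge equation first. Conditions of the type $\theta<1$ are also known; see, e.g., \cite[Thm.~4.4]{LL2}. Mutually reinforcing scores for nodes and edges are studied as a centrality model by Tudisco and Higham \cite{TH}.

Finally, monotone iteration and comparison at an extremal ratio are classical devices for sublinear maps; see Krasnosel'skii \cite{Kr} and Lemmens and Nussbaum \cite{LN}. Extremal ratios, one per score vector, also underlie the estimates in \cite{AT,GTH19a}. Our contribution is to observe that, on the edges, the scalar forms of these two devices prove the entire theorem.

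\section{The model}\label{sec:model}
Let $\A$ be a nonnegative tensor of size $n_1\times\dots\times n_m$, with $m\ge2$. A temporal multilayer network has $m=5$, the modes being source node, target node, source layer, target layer and time. The value of $m$ plays no role below. The \emph{edges} are the elements of
\[
E=\{e=(e_1,\dots,e_m):\A_e>0\}.
\]
An index $i$ is \emph{active} in mode $s$ if $e_s=i$ for some edge $e$. Products, powers, absolute values and inequalities of vectors are taken entry by entry.

\subsection{Multi-Dimensional HITS}\label{sec:mdhits}
Consider tuples $\bb x=(\bv x_1,\dots,\bv x_m)$ with $\bv x_s\in\RR^{n_s}$. Write $\bv\mu\otimes\bb x=(\mu_1\bv x_1,\dots,\mu_m\bv x_m)$, and call $\bb x$ \emph{normalized} if $\|\bv x_s\|_\infty=1$ for every $s$. Let $\C_\A$ be the set of normalized tuples that are positive at the active indices and zero at the others.

Given $\bv\alpha=(\alpha_1,\dots,\alpha_m)>0$, the map $F=(F_1,\dots,F_m)$, denoted $F^{\bv\alpha}_\A$ in \cite{AT}, is
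\[
F_s(\bb x)=f_s(\bb x)^{\alpha_s},\qquad
f_s(\bb x)_i=\sum_{e\in E:\ e_s=i}\A_e\prod_{j\ne s}(\bv x_j)_{e_j}.
\]
Powers of negative numbers may be given any meaning for which $|a^{\alpha}|=|a|^{\alpha}$. By the triangle inequality we then have $|F_s(\bb x)|\le F_s(|\bb x|)$. The \emph{homogeneity matrix} $\Ma$ is the $m\times m$ matrix with zero diagonal and $(\Ma)_{sj}=\alpha_j$ for $j\ne s$.

\begin{definition}[\cite{AT}]
A tuple $\bb x$ with every $\bv x_s\neq0$ is an eigenvector of $F$, with eigenvalue $\bv\mu\in\RR^m$, if $F(\bb x)=\bv\mu\otimes\bb x$. The MD-HITS centrality is an eigenvector $\bb c\in\C_\A$ with a positive eigenvalue $\bv\lambda$.
\end{definition}

Rescaling an eigenvector changes its eigenvalue, so eigenvalues are compared at normalized eigenvectors. This convention is implicit in the maximality statement of \cite{AT}, and \S\ref{sec:weights} shows that it is necessary.

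\subsection{Scores on the edges}\label{sec:edges}
Put
\[
\beta_s=\frac1{1+\alpha_s},\qquad \theta_s=\alpha_s\beta_s=1-\beta_s,\qquad \theta=\theta_1+\dots+\theta_m.
\]
A product map $P$ takes a tuple $\bb x\ge0$ to a vector in $\RR^E$, and a degree map $D=(D_1,\dots,D_m)$ takes a vector $\bv w\ge0$ in $\RR^E$ back to a tuple:
\[
P(\bb x)_e=\A_e\prod_{s}(\bv x_s)_{e_s},\qquad
D_s(\bv w)_i=\Big(\sum_{e\in E:\ e_s=i}w_e\Big)^{\theta_s}.
\]
Both maps are continuous and order-preserving. For $\bv\tau\ge0$ and $t\ge0$ they satisfy
\[
P(\bv\tau\otimes\bb x)=\tau_1\cdots\tau_m\,P(\bb x),\qquad D_s(t\bv w)=t^{\theta_s}D_s(\bv w).
\]
The sum of $P(\bb x)_e$ over the edges with $e_s=i$ is $(\bv x_s)_i\,f_s(\bb x)_i$. Hence, for every $\bb x\ge0$,
\begin{equation}\label{eq:key}
D_s(P(\bb x))=\bv x_s^{\,1-\beta_s}\,F_s(\bb x)^{\beta_s}.
\end{equation}
In words, going to the edges and back produces a weighted geometric mean of $\bb x$ and $F(\bb x)$.

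\subsection{Existence, uniqueness and maximality}\label{sec:main}
For $m=5$ the following is the theorem of \cite{AT}, with its weights $\bv\beta$ made explicit.

\begin{theorem}\label{thm:main}
Let $\A$ be nonnegative and nonzero, and let $\bv\alpha>0$ satisfy $\rho(\Ma)<1$. Then there is exactly one pair $(\bb c,\bv\lambda)$ with $\bb c\in\C_\A$, $\bv\lambda>0$ and $F(\bb c)=\bv\lambda\otimes\bb c$. Moreover, if $F(\bb x)=\bv\mu\otimes\bb x$ for a normalized $\bb x$, of any signs and any support, then
\[
\prod_s|\mu_s|^{\beta_s}\le\prod_s\lambda_s^{\beta_s},\qquad\text{where }\beta_s=\frac1{1+\alpha_s}.
\]
\end{theorem}

\begin{proof}
We have $(\Ma\bv\beta)_s=\theta-\theta_s=\beta_s+\theta-1$. If $\theta\ge1$, then $\Ma^k\bv\beta\ge\bv\beta$ for all $k$, which is impossible because $\Ma^k\to0$. So $\theta<1$.

\smallskip\noindent\emph{Existence.}
The map $\Phi=P\circ D$ satisfies $\Phi(t\bv1)=t^\theta\Phi(\bv 1)$ and $\Phi(\bv1)>0$, where $\bv 1\in\RR^E$ is the vector of ones. Since $\theta<1$, a small $a>0$ and a large $b>a$ satisfy $a\bv1\le\Phi(a\bv1)$ and $\Phi(b\bv1)\le b\bv1$. The iterates $\Phi^k(a\bv1)$ therefore increase and stay below $b\bv1$, so they converge to some $\bv w=\Phi(\bv w)>0$.

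The tuple $\bb z=D(\bv w)$ is positive exactly at the active indices, and $D(P(\bb z))=\bb z$. By \eqref{eq:key}, $F(\bb z)$ and $\bb z$ agree at the active indices. Both vanish at the others, so $F(\bb z)=\bb z$. Normalizing the vectors $\bv z_s$ multiplies each $F_s(\bb z)$ by a positive number, and thus gives a pair $(\bb c,\bv\lambda)$ as required.

\smallskip\noindent\emph{Maximality.}
Let $(\bb c,\bv\lambda)$ be any such pair, so that $P(\bb c)>0$, and let $(\bb x,\bv\mu)$ be as in the statement. Put
\[
t=\max_{e\in E}\frac{P(|\bb x|)_e}{P(\bb c)_e},\qquad
r_s=\Big(\frac{|\mu_s|}{\lambda_s}\Big)^{\beta_s},\qquad R=r_1\cdots r_m.
\]
Since $|\mu_s|\,|\bv x_s|\le F_s(|\bb x|)$, identity \eqref{eq:key} gives
\[
|\mu_s|^{\beta_s}|\bv x_s|\le D_s(P(|\bb x|))\le D_s(tP(\bb c))=t^{\theta_s}\lambda_s^{\beta_s}\bv c_s,
\]
that is,
\begin{equation}\label{eq:compare}
r_s|\bv x_s|\le t^{\theta_s}\bv c_s\qquad\text{for all }s.
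\end{equation}
We use \eqref{eq:compare} twice. Taking norms bounds $r_s$. Applying $P$ gives $R\,P(|\bb x|)\le t^\theta P(\bb c)$, which we read at an edge attaining $t$. The results are
\begin{equation}\label{eq:two}
r_s\le t^{\theta_s}\qquad\text{and}\qquad Rt\le t^\theta.
\end{equation}
If $t\le1$, the first gives $R\le t^\theta\le1$. If $t>1$, the second gives $R\le t^{\theta-1}<1$. Thus $R\le1$, as claimed, and $R=1$ forces $t=1$.

\smallskip\noindent\emph{Uniqueness.}
Suppose in addition that $\bb x\in\C_\A$ and $\bv\mu>0$. The two pairs can then be exchanged, so $R=1$ and hence $t=1$. By \eqref{eq:two} the $r_s$ are at most $1$, and their product is $1$, so they all equal $1$. Therefore $\bv\mu=\bv\lambda$, and \eqref{eq:compare} says that $\bb x\le\bb c$. Exchanging the pairs gives $\bb x=\bb c$.
\end{proof}

\subsection{Relation with the Perron weights}\label{sec:weights}
The statement in \cite{AT} asks only for some positive weights, while the proof there uses the Perron vector of $\Ma$. The inequalities \eqref{eq:two} cover that choice as well, and they extend to eigenvectors of any scale.

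\begin{theorem}\label{thm:weights}
Under the assumptions of Theorem~\ref{thm:main}, let $\bv\gamma>0$ be such that $\bv g=\bv\gamma-\Ma\bv\gamma\ge0$. If $F(\bb x)=\bv\mu\otimes\bb x$ and every $\bv x_s$ is nonzero, then
\[
\prod_s|\mu_s|^{\gamma_s}\,\|\bv x_s\|_\infty^{g_s}\le\prod_s\lambda_s^{\gamma_s}.
\]
\end{theorem}

\begin{proof}
For $\bv\tau>0$, the eigenvalue of $\bv\tau\otimes\bb x$ has entries
\begin{equation}\label{eq:rescale}
\mu_s\,\tau_s^{-1}\prod_{j\ne s}\tau_j^{\alpha_s}.
\end{equation}
This rescaling multiplies $\prod_s|\mu_s|^{\gamma_s}$ by $\prod_s\tau_s^{-g_s}$, and so leaves the left-hand side unchanged. We may thus take $\bb x$ normalized. We may also assume that no $\mu_s$ vanishes, and then $t>0$ in \eqref{eq:two}.

Let $\kappa=\sum_s\alpha_s\gamma_s$. The definition of $\bv g$ reads $\gamma_s/\beta_s=g_s+\kappa$. Multiplying by $\theta_s$ and summing gives $\sum_s\theta_sg_s=(1-\theta)\kappa$. By \eqref{eq:two},
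\[
\prod_s\Big(\frac{|\mu_s|}{\lambda_s}\Big)^{\gamma_s}
=R^\kappa\prod_s r_s^{g_s}\le t^{(\theta-1)\kappa}\,t^{(1-\theta)\kappa}=1.\qedhere
\]
\end{proof}

The Perron vector is an admissible $\bv\gamma$, since it has $\bv g=(1-\rho(\Ma))\bv\gamma$.

Formula \eqref{eq:rescale} also shows why the scale of $\bb x$ cannot be ignored. For $\varepsilon>0$, the tuple with $\bv x_s=\varepsilon^{\theta_s}\bv c_s$ is an eigenvector with $\mu_s=\lambda_s\varepsilon^{\alpha_s(\theta-1)}$. Every $\mu_s$ tends to infinity as $\varepsilon\to0$, so no positive weights give a maximal eigenvalue among unnormalized eigenvectors.

\section{The algorithm}\label{sec:algorithm}
The MD-HITS algorithm starts from a tuple $\bb c^{(0)}>0$ and repeats the step
\[
\bv c^{(k+1)}_s=\frac{F_s(\bb c^{(k)})}{\|F_s(\bb c^{(k)})\|_\infty},\qquad s=1,\dots,m.
\]
In \cite{AT,GTH17} its convergence at rate $\rho(\Ma)$ comes from the contraction estimate. Once a fixed point of $F$ is available, the same rate follows by trapping the iterates between two rescalings of it.

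\begin{theorem}\label{thm:algorithm}
Under the assumptions of Theorem~\ref{thm:main}, for each $\bb c^{(0)}>0$ there is a constant $h$ such that
\[
\|\bv c_s^{(k+1)}-\bv c_s\|_\infty\le 2h\,\rho(\Ma)^k\qquad\text{for all $s$ and all }k\ge0.
\]
\end{theorem}

\begin{proof}
The sum $\sum_s\alpha_s/(\sigma+\alpha_s)$ equals $m>1$ at $\sigma=0$ and $\theta<1$ at $\sigma=1$. Choose $\sigma\in(0,1)$ at which it equals $1$, and put $v_s=\alpha_s/(\sigma+\alpha_s)\in(0,1)$. Then
\[
\alpha_s\sum_{j\ne s}v_j=\alpha_s(1-v_s)=\sigma v_s.
\]
Thus $\sigma$ is an eigenvalue of $\Ma^T$, and $\sigma\le\rho(\Ma)$. The same identity shows that the fixed point $\bb z$ from the proof of Theorem~\ref{thm:main} satisfies $F(\exp(u\bv v)\otimes\bb z)=\exp(\sigma u\bv v)\otimes\bb z$ for all real $u$.

The tuples $\bb c^{(1)}$ and $\bb z$ have the same support, so for a large $h$ the bounds
\[
\exp(-h\sigma^k\bv v)\otimes\bb z\le F^k(\bb c^{(1)})\le\exp(h\sigma^k\bv v)\otimes\bb z
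\]
hold at $k=0$. Since $F$ preserves order on nonnegative tuples, they hold for all $k$. Normalizing $F^k(\bb c^{(1)})$ gives $\bb c^{(k+1)}$, and normalizing $\bb z$ gives $\bb c$. Hence
\[
\exp(-2h\sigma^k)\,\bv c_s\le\bv c_s^{(k+1)}\le\exp(2h\sigma^k)\,\bv c_s.
\]
The claim follows because $|a-b|\le|\log a-\log b|$ for $a,b\in(0,1]$.
\end{proof}

\section{Conclusions}
When $\rho(\Ma)<1$, MD-HITS on a network with at least one edge is a homogeneous problem of degree $\theta<1$ in the edge scores. Identity \eqref{eq:key} makes the translation, after which existence needs only a monotone sequence, and maximality and uniqueness need only the comparison \eqref{eq:compare}. The identity relies on all the $f_s$ coming from one tensor, so the argument does not replace the general theory of multi-homogeneous maps.

\end{document}
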